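# GEOMETRIC CONVERGENCE OF AN ADDITIVE SCHWARZ METHOD FOR GRADIENT CONSTRAINTS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Schwarz methods for the variational inequality of elasto-plastic torsion, with the constraint $|\nabla u|\le 1$, on a bounded, simply connected Lipschitz domain in the plane. An additive method which corrects the flux is proved to converge geometrically for every bounded load and every overlapping decomposition, although its energy has linear growth and is not strictly convex. For linear finite elements on a polygon, the rate is independent of the mesh size until the level of the discretization error is reached. The standard method, which corrects $u$ itself, is shown to converge geometrically from zero for a constant load, and to miss the solution for some smooth positive loads.

*Key words and phrases.* Variational inequalities, gradient constraints, perfect plasticity, domain decomposition methods, finite element methods.

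## 1. INTRODUCTION

The Schwarz method replaces a large boundary value problem by independent problems on overlapping subdomains. It is well suited to nonlinear problems, because the nonlinearity is resolved locally. The basic question for any given problem is whether the error decreases at a geometric rate which survives mesh refinement.

Two kinds of constraints are classical in the theory of variational inequalities. A bound on the values of the unknown gives the obstacle problem. A bound on its gradient gives the model of an elastic, perfectly plastic bar under torsion; see Rodrigues and Santos [18] for this and other applications. For a constant load the second problem reduces to the first, by a theorem of Brezis and Sibony [8]. For a general load it does not.

Badea and Wang [4] formulated the additive Schwarz method on a general closed convex set, with elasto-plastic materials among their motivations, and verified their hypotheses for the obstacle problem. The theory was developed further by Badea, Tai and Wang [3], Tai [19], Badea [2] and Park [17]. These analyses split the error into admissible local corrections by means of a partition of unity, which respects a bound on the values but not a bound on the gradient. In plasticity, Carstensen [10] analyzed domain decomposition in the presence of hardening. For general convex functionals, Tai and Xu [20] and Park [17] obtain a geometric rate under quadratic growth in the energy space, and algebraic rates under weaker growth. Lee and Park [15] proved asymptotic linear convergence for the $p$-Laplacian through a Poincaré inequality in a quasi-norm. In total variation minimization, primal subspace corrections can stall (Lee and Nam [14]), and dual ones converge at an algebraic rate (Chang, Tai, Wang and Yang [11]). Other solvers for gradient constraints include the semi-smooth Newton method of Bartels and Kaltenbach [5]. We know of no geometric rate for a Schwarz method under a gradient constraint with a general load.

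The purpose of this paper is to obtain such a rate in the plane. The standard method cannot provide it, because it may fail to converge to the solution at all (Theorem 5.2). We shall instead correct the flux, keeping it in equilibrium with the load. This amounts to minimizing Hencky's energy of perfect plasticity. Our main result, Theorem 3.2, states that the resulting method converges geometrically on every bounded, simply connected Lipschitz domain, for every bounded load. The rate depends only on the domain, the bound on the load, the overlap, the damping parameter and the initial energy. No hardening is added, and nothing is assumed about the plastic region or its boundary.

The difficulty is that the energy is affine in one direction wherever the material is plastic, so it does not control the error in the flux. We shall show that it does control the *stream function* of this error, quadratically in $L^2$ (Theorem 3.1), and that the Schwarz method needs no more. The inequality comes from transporting the error along the gradient lines of the solution into the elastic region. The proof uses two dimensions in an essential way, and it concerns the one-level method.

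Section 2 contains an abstract convergence theorem. Its hypothesis is verified for the gradient constraint in Section 3, and for finite elements in Section 4. Section 5 deals with the standard method.

## 2. AN ABSTRACT FRAMEWORK

**2.1. An iterative scheme.** Let $\Omega\subset\mathbf R^2$ be bounded and open. It is covered by open subdomains $\Omega_1,\dots,\Omega_J$, and each point lies in at most $N$ of them. Let $H:\mathbf R^2\to[0,\infty)$ be a convex function whose gradient $P$ is bounded and Lipschitz continuous with constant one. We wish to minimize

$$E(\sigma)=\int_\Omega H(\sigma)$$

over an affine space $S$ of integrable vector fields.

For each $i$, let $W_i$ be a linear space of fields which vanish outside $\Omega_i$, with $S+W_i\subset S$. The gain available on $\Omega_i$ is

$$\gamma_i(\sigma)=E(\sigma)-\inf_{\tau\in W_i}E(\sigma+\tau).$$

Since $H$ grows at most linearly, the infimum need not be attained. We therefore ask for only half of the gain.

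**Algorithm 2.1.** *Fix $0<\rho\le 1/N$ and $\sigma_0\in S$. For $n=0,1,\dots$:*

1. *For each $i$, find $\tau_{n,i}\in W_i$ with $E(\sigma_n+\tau_{n,i})\le E(\sigma_n)-\frac12\gamma_i(\sigma_n)$.*
2. *Set $\sigma_{n+1}=\sigma_n+\rho\sum_i\tau_{n,i}$.*

**2.2. Two estimates for the local gains.**

**Lemma 2.1.** *The iterates satisfy $E(\sigma_{n+1})\le E(\sigma_n)-\frac\rho2\sum_i\gamma_i(\sigma_n)$.*

*Proof.* At most $N$ corrections are nonzero at each point. Hence $\sigma_{n+1}$ is pointwise a convex combination of $\sigma_n$ and the fields $\sigma_n+\tau_{n,i}$, and

$$H(\sigma_{n+1})-H(\sigma_n)\le\rho\sum_i\big(H(\sigma_n+\tau_{n,i})-H(\sigma_n)\big).$$

Integration gives the result. □

The following notion takes the place of the admissible decompositions of [4]. It measures only how far a splitting is from a pointwise convex one.

**Definition 2.1.** A field $\tau$ has a *splitting with remainder $R$* if $\tau=\sum_i\tau_i$ with $\tau_i\in W_i$ and

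$$\tau_i=\theta_i\tau+r_i,\qquad \theta_i\ge0,\qquad\sum_i\theta_i=1,\qquad \sum_i\|r_i\|_{L^2}^2\le R,$$

for some measurable functions $\theta_i$.

**Lemma 2.2.** *Let $\sigma,\bar\sigma\in S$, and let $\tau=\sigma-\bar\sigma$ have a splitting with remainder $R$. Then*

$$\sum_i\gamma_i(\sigma)\ge t\big(E(\sigma)-E(\bar\sigma)\big)-t^2R,\qquad 0\le t\le\tfrac12. \tag{2.1}$$

*Proof.* Write

$$\sigma-t\tau_i=\tfrac12\big((1-2t\theta_i)\sigma+2t\theta_i\bar\sigma\big)+\tfrac12(\sigma-2tr_i).$$

We use convexity on the first part, and $H(\sigma+b)\le H(\sigma)+P\sigma\cdot b+\frac12|b|^2$ on the second. This gives

$$H(\sigma-t\tau_i)-H(\sigma)\le t\theta_i\big(H(\bar\sigma)-H(\sigma)\big)-t\,P\sigma\cdot r_i+t^2|r_i|^2.$$

The integral of the left side is at least $-\gamma_i(\sigma)$. Since $\sum_ir_i=0$, summation over $i$ yields (2.1). □

**2.3. Convergence.** Let $\bar\sigma$ minimize $E$ over $S$. Fix a number $E_*\le E(\bar\sigma)$, and put $D(\sigma)=E(\sigma)-E_*$. We make the following assumption.

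**(H)** *There is a constant $C_0$ such that, whenever $\sigma\in S$ and $E(\sigma)\le E(\sigma_0)$, the field $\sigma-\bar\sigma$ has a splitting with remainder $C_0D(\sigma)$.*

**Theorem 2.1.** *If (H) holds, then*

$$D(\sigma_n)\le\max\{q^nD(\sigma_0),\,2D(\bar\sigma)\},\qquad q=1-\frac{\rho}{32(1+C_0)}. \tag{2.2}$$

*Proof.* By Lemma 2.1, $D(\sigma_n)$ does not increase. Suppose that $D(\sigma_n)\ge2D(\bar\sigma)$. Lemma 2.2 with $t=1/(4+4C_0)$ gives

$$\sum_i\gamma_i(\sigma_n)\ge\big(\tfrac t2-t^2C_0\big)D(\sigma_n)\ge\tfrac t4D(\sigma_n).$$

Lemma 2.1 then shows that $D(\sigma_{n+1})\le qD(\sigma_n)$. □

## 3. AN APPLICATION TO THE GRADIENT CONSTRAINT

**3.1. The problem and its flux formulation.** From now on, $\Omega$ is a bounded, simply connected Lipschitz domain, and $\|f\|_{L^\infty}\le M$. The letter $C$ denotes constants which depend only on $\Omega$ and $M$. Put

$$a(v,w)=\int\nabla v\cdot\nabla w,\qquad F(v)=\tfrac12a(v,v)-\int fv,\qquad K=\{v\in H_0^1(\Omega):|\nabla v|\le1\}.$$

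The minimizer $u$ of $F$ on $K$ is characterized by

$$u\in K,\qquad a(u,v-u)\ge\int f(v-u)\quad\forall v\in K. \tag{3.1}$$

Extended by zero, each $v\in K$ is $1$-Lipschitz on $\mathbf R^2$. In particular $|v|\le\delta$, where $\delta(x)=\operatorname{dist}(x,\partial\Omega)$.

In the framework of Section 2 we take

$$H(\xi)=\begin{cases}\frac12|\xi|^2,&|\xi|\le1,\\ |\xi|-\frac12,&|\xi|>1,\end{cases}\qquad S=\{\sigma\in L^1(\Omega)^2:-\operatorname{div}\sigma=f\}.$$

Then $P$ is the projection onto the unit disc. With $\operatorname{curl}\varphi=(\partial_2\varphi,-\partial_1\varphi)$, let

$$W_i=\{\operatorname{curl}\varphi:\ \varphi\in W^{1,1}(\Omega),\ \varphi=0\text{ in }\Omega\setminus\Omega_i\}.$$

Thus the subdomains exchange normal fluxes. Since $\Omega$ is simply connected, any two fields in $S$ differ by the curl of a function in $W^{1,1}(\Omega)\subset L^2(\Omega)$.

Minimizing $E$ on $S$ is the classical dual of (3.1); see [21], [1]. For a constant load, $E$ is Hencky's energy and the stream function plays the role of the warping of the cross-section.

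For $v\in K$, the truncations $v_t=\operatorname{sign}(v)(|v|-t)^+$ have compact support in $\Omega$. Testing with them and letting $t\to0$ shows that $\int\sigma\cdot\nabla v=\int fv$ for $\sigma\in S$. Hence, with $E_*=-F(u)$,

$$D(\sigma)=\int_\Omega G,\qquad G=H(\sigma)-\sigma\cdot\nabla u+\tfrac12|\nabla u|^2. \tag{3.2}$$

Put $\mu=\max(1,|\sigma|)$, so that $\sigma=\mu P\sigma$. A direct computation gives

$$G=\tfrac12|P\sigma-\nabla u|^2+(\mu-1)(1-P\sigma\cdot\nabla u)\ \ge\ \tfrac12\,\mu\,|P\sigma-\nabla u|^2. \tag{3.3}$$

The inequality holds because $|\nabla u|\le1$, and $|P\sigma|=1$ where $\mu>1$.

**3.2. Some estimates for the solution.** Bounds for $\Delta u$ go back to Brezis and Stampacchia [9], and bounded multipliers for a constant load to Brezis [7]. We need weighted bounds which allow reentrant corners and loads of either sign, so we give proofs.

**Lemma 3.1.** *We have $-\Delta u\le M$ in $\{u>-\delta\}$ and $\Delta u\le M$ in $\{u<\delta\}$. Moreover, $|\Delta u|\le M+1/\delta$ in $\Omega$, and $\Delta u\in L^1(\Omega)$.*

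*Proof.* 1. Let $0<\epsilon<u(x_0)+\delta(x_0)$, and put $z(x)=u(x_0)-\epsilon+|x-x_0|$. Since $z>0$ outside $\Omega$, the open set $U=\{u>z\}$ satisfies $x_0\in U\Subset\Omega$. Let $v$ minimize $\frac12a(v,v)-M\int v$ among the functions $v\in u+H_0^1(U)$ with $v\le u$. Then $-\Delta v\le M$ in $U$, and

$$a(v,w)\ge M\int w\qquad\text{if } w\in H^1_0(U),\quad v+w\le u. \tag{3.4}$$

Put $\underline z=\min(u,z)$, a $1$-Lipschitz function on $\mathbf R^2$. Take $w=(\underline z-v)^+$ in (3.4). Since $z$ is subharmonic, $a(z,w)\le0$. Therefore $a(w,w)\le0$, that is, $\underline z\le v\le u$.

2. For $h\in\mathbf R^2$, let $w=(v(\cdot+h)-|h|-v)^+$. The functions $u$ and $\underline z$ are $1$-Lipschitz, so that

$$v+w\le u,\qquad w\le u-\underline z,\qquad w\le(u-\underline z)(\cdot+h).$$

Thus both $w$ and $w(\cdot-h)$ belong to $H_0^1(U)$. From $-\Delta v\le M$ we get $a(v(\cdot+h),w)\le M\int w$. Subtracting (3.4) gives $a(w,w)\le0$. Hence $v$ is $1$-Lipschitz, and $v\in K$.

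Now (3.1) and (3.4) yield

$$a(u,u-v)\le\int f(u-v)\le M\int(u-v)\le a(v,u-v).$$

Consequently $v=u$, and $-\Delta u\le M$ near $x_0$. Changing the signs of $u$ and $f$ gives the second assertion.

3. The function $\delta^2-|x|^2$ is concave, which implies $\Delta\delta\le1/\delta$. Consider $\max(u,\epsilon-\delta)$. Near a point where $u=-\delta$ it equals $\epsilon-\delta$. Near any other point it is the maximum of two subsolutions of $-\Delta v\le M+1/\delta$. It is therefore a subsolution in $\Omega$, and so is its limit $u$ as $\epsilon\to0$. By symmetry, $|\Delta u|\le M+1/\delta$.

Finally, $w=\min((u-t)^+/t,1)$ satisfies $\int w\Delta u=-a(u,w)\le0$. Since $\Delta u\ge-M$ on $\{u>0\}$, letting $t\to0$ shows that $\Delta u$ is integrable there. The set $\{u<0\}$ is treated in the same way, and $|\Delta u|\le M$ on $\{u=0\}$. □

The interior gradient estimate for Poisson's equation [13, Theorem 3.9], applied to $u-u(x)$ on $B(x,\delta(x)/2)$, now gives

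$$|\nabla u(x)-\nabla u(y)|\le C\,\frac{|x-y|}{\delta(x)}\log\frac{\delta(x)}{|x-y|},\qquad |x-y|\le\tfrac14\delta(x). \tag{3.5}$$

By Osgood's criterion, $\nabla u$ has a unique flow $X_t$ inside $\Omega$. For trajectories which stay in $\{\delta\ge r\}$ during a time $T$, its modulus of continuity depends only on $r$, $T$, $\Omega$ and $M$.

We shall use the following form of Liouville's formula. Let $m$ be continuous on an open set $U\subset\Omega$, and let $\mp\Delta u\le m$ in $U$. Then, for $t>0$ and $\zeta\ge0$,

$$\int\zeta(X_{\pm t}x)\exp\Big(-\int_0^tm(X_{\pm t'}x)\,dt'\Big)dx\le\int_U\zeta. \tag{3.6}$$

The left integral is over the points whose trajectory stays in $U$. For smooth fields this is a change of variables. It extends to $\nabla u$ by mollification, since the mollified trajectories converge locally uniformly.

The next lemma constructs the plastic multiplier as a transport density, following Bouchitté and Buttazzo [6]. For related summability estimates, see Dweik and Santambrogio [12].

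**Lemma 3.2.** *There is a function $\lambda\in L^1(\Omega)$ with $0\le\lambda\le C/\delta$, which vanishes where $|\nabla u|<1$, such that $\sigma^*=(1+\lambda)\nabla u\in S$. In particular, $D(\sigma^*)=0$.*

*Proof.* Put $g=f+\Delta u$. Then $g\in L^1$ and $\delta|g|\le C$. By (3.1), $u$ maximizes $\int gv$ over $K$.

Collapse $\partial\Omega$ to a point $o$, with $\delta(o)=0$, and use the metric $\hat d(x,y)=\min\{|x-y|,\delta(x)+\delta(y)\}$. On this compact space, $K$ is the set of $1$-Lipschitz functions which vanish at $o$. Add a point mass at $o$ to $g\,dx$, to obtain a measure $\nu$ of total mass zero.

By the Kantorovich–Rubinstein theorem [22], there is a coupling $\pi$ of $\nu^+$ and $\nu^-$ such that $\int\hat d\,d\pi=\max_{v\in K}\int v\,d\nu=\int gu$. Therefore $u(x)-u(y)=\hat d(x,y)$ for $\pi$-almost every pair.

If $\hat d(x,y)<\delta(x)+\delta(y)$, attach to the pair the segment $[x,y]$, which lies in $\Omega$. Otherwise $u(x)=\delta(x)$ and $u(y)=-\delta(y)$, and we attach the segments from $x$ and $y$ to nearest boundary points. The function $u$ has slope one on all these segments, so they are trajectories of $\nabla u$.

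Let $\lambda$ be the integral, with respect to $\pi$, of the length measure on the segments. This finite measure is concentrated on $\{|\nabla u|=1\}$. For $v\in C_c^\infty(\Omega)$,

$$\int\nabla u\cdot\nabla v\,d\lambda=\int\big(v(x)-v(y)\big)\,d\pi=\int gv.$$

It remains to bound $\lambda$. Suppose that a segment descending from $x$ meets $\{u=\delta\}$ at a point $x'$. Above $x'$, the identity $u=\delta$ persists because $\delta$ is $1$-Lipschitz. Below $x'$ it persists because $-\nabla u(x')$ points to a nearest boundary point. Hence there are three kinds of segments. Let $\ell=\operatorname{diam}\Omega$ and $\zeta\ge0$.

(i) *Segments descending from $x$ within $\{u<\delta\}$.* Here $g^+(x)\le2M$, and (3.6) applies with $m=M$. These segments contribute at most $2M\ell e^{M\ell}\int\zeta$ to $\int\zeta\,d\lambda$.

(ii) *Segments descending from $x$ within $\{u=\delta\}$.* Here $\delta(X_{-t}x)=\delta(x)-t$. With $m=M+1/\delta$, the exponential in (3.6) equals $e^{-Mt}\delta(X_{-t}x)/\delta(x)$. These segments contribute at most $\|\delta g\|_{L^\infty}\ell e^{M\ell}\int\zeta$ to $\int\delta\zeta\,d\lambda$.

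(iii) *Segments ascending from $y$ within $\{u=-\delta\}$.* This case is symmetric to (ii).

Thus $\lambda$ has a density bounded by $C/\delta$, and $-\operatorname{div}\sigma^*=-\Delta u+g=f$. Since $P\sigma^*=\nabla u$, the identity in (3.3) shows that $G=0$ for $\sigma=\sigma^*$. □

**3.3. A degenerate Poincaré inequality.** Let $s=1-|\nabla u|$, and put

$$[\chi]=\int_\Omega\big(s|\nabla\chi|+|\nabla u\cdot\nabla\chi|\big).$$

In the plastic region $\{s=0\}$, this seminorm involves only one directional derivative.

**Lemma 3.3.** *For every $\chi\in W^{1,1}(\Omega)$, we have $\inf_{c\in\mathbf R}\int_\Omega|\chi-c|\le C[\chi]$.*

*Proof.* By density, we may take $\chi\in C^\infty(\bar\Omega)$. Using (3.5), fix $\kappa\in(0,\frac14]$ such that $|\nabla u(y)-\nabla u(x)|\le\frac14$ whenever $|y-x|\le\kappa\delta(x)$. Let $\Omega_e=\{x\in\Omega:|\nabla u(x)|\le\frac12\}$.

1. We first show that, for each $r>0$, there is a number $c$ with

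$$\int_{\{\delta\ge r\}}|\chi-c|\le C_r[\chi]. \tag{3.7}$$

Here $C_r$ depends only on $r$, $\Omega$ and $M$.

Let $\delta(x)\ge r$, and suppose that $u(x)\ge0$; otherwise reverse the flow. Follow $X_tx$ up to the first time $T$ at which it meets $\Omega_e$. Until then $u(X_tx)\ge t/4$, so that

$$\delta(X_tx)\ge\max(r-t,t/4)\ge r/5.$$

Hence $T$ exists and $T\le4\operatorname{diam}\Omega$. On the disc $B'=B(X_Tx,\kappa r/5)$ we have $s\ge\frac14$. The ordinary Poincaré inequality gives a number $c$ with $\int_{B'}|\chi-c|\le C[\chi]$.

By continuity of the flow, there is a radius $r'$, depending only on $r,\Omega,M$, with the following property. The trajectories from $B=B(x,r')$ stay in $\{\delta>r/10\}$ up to time $T$, and end in $B'$. For $y\in B$,

$$|\chi(y)-c|\le|\chi(X_Ty)-c|+\int_0^T|\nabla u\cdot\nabla\chi|(X_ty)\,dt.$$

Integrating over $B$ and using (3.6) with $m=M+10/r$, we obtain $\int_B|\chi-c|\le C_r[\chi]$.

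The set $\{\delta\ge r\}$ lies in a connected compact subset of $\Omega$. Cover that subset by finitely many such discs, for a smaller value of $r$, in such a way that the discs of half the radius already cover it. If two of the smaller discs meet, the corresponding constants $c$ differ by at most $C_r[\chi]$. Connectedness then gives (3.7).

2. For the boundary layer we construct a vector field $b$ such that

$$|b|\le C\delta,\qquad |\operatorname{div}b|\le C,\qquad |b\cdot\nabla\chi|\le C\big(s|\nabla\chi|+|\nabla u\cdot\nabla\chi|\big), \tag{3.8}$$

and $\operatorname{div}b\ge\frac12$ in $\{\delta<r\}$, for some $r>0$ depending only on $\Omega$ and $M$.

In finitely many Cartesian charts, $\Omega$ has the form $\{y_2>a_j(y_1)\}$ with $a_j$ Lipschitz. Let $\eta_j$ be a smooth partition of unity near $\partial\Omega$ subordinate to the charts, and let $e_j$ be the $y_2$-direction of the $j$-th chart. The Lipschitz field

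$$b_0=2\sum_j\eta_j\,(y_2-a_j(y_1))\,e_j$$

satisfies $|b_0|\le C\delta$. Its divergence is $2+O(\delta)$, which is at least $1$ near $\partial\Omega$.

Next put $\omega=\big(1-\operatorname{dist}(\cdot,\Omega_e)/(\kappa\delta)\big)^+$. Then $\omega=1$ on $\Omega_e$, $\omega\le4s$ and $|\nabla\omega|\le C/\delta$. Therefore $|\operatorname{div}(\omega b_0)|\le C_2$ for a constant $C_2$, and $\operatorname{div}(\omega b_0)\ge1$ almost everywhere on the part of $\Omega_e$ near $\partial\Omega$.

By Lemma 3.1, $\operatorname{div}(u\nabla u)=|\nabla u|^2+u\Delta u$ is bounded, and it is at least $|\nabla u|^2-M\delta$. Take

$$b=A\,u\nabla u+\omega b_0,\qquad A=4(C_2+1).$$

This field satisfies (3.8). Since $|\nabla u|^2>\frac14$ outside $\Omega_e$, we have $\operatorname{div}b\ge1-AM\delta$ near $\partial\Omega$, as required.

3. Take $c$ from (3.7), with the $r$ of Step 2. Since $|b|\le C\delta$, integration by parts produces no boundary term:

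$$\int_\Omega|\chi-c|\operatorname{div}b=-\int_\Omega b\cdot\nabla|\chi-c|\le C[\chi].$$

Hence $\frac12\int_{\{\delta<r\}}|\chi-c|\le C\int_{\{\delta\ge r\}}|\chi-c|+C[\chi]$. Together with (3.7), this proves the lemma. □

**3.4. Quadratic growth and convergence.**

**Theorem 3.1.** *Let $\sigma\in S$, and write $\sigma-\sigma^*=\operatorname{curl}\varphi$, where $\varphi$ has median zero. Then*

$$\|\varphi\|_{L^2}^2\le C_1\,D(\sigma)\big(1+D(\sigma)\big), \tag{3.9}$$

*with $C_1$ depending only on $\Omega$ and $M$.*

*Proof.* Write $D=D(\sigma)$, $\tau=\operatorname{curl}\varphi$ and $e=|P\sigma-\nabla u|$.

1. Since $\sigma^*$ is parallel to $\nabla u$,

$$|\nabla u\cdot\nabla\varphi|=|\nabla u\times\tau|=|\nabla u\times\sigma|=\mu\,|(\nabla u-P\sigma)\times P\sigma|\le\mu e.$$

Where $s>0$ we have $\sigma^*=\nabla u$, so that $\tau=(\mu-1)P\sigma+(P\sigma-\nabla u)$. Also $s\le e$ where $\mu>1$. Hence $s|\nabla\varphi|\le\mu e$. By (3.3),

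$$s|\nabla\varphi|+|\nabla u\cdot\nabla\varphi|\le3(\mu G)^{1/2}.$$

Introduce $p=\min(|\varphi|,1)$ and the finite quantities

$$Y=\int p^2(1+\sigma^*\cdot\nabla u),\qquad Z=\int p^2\mu.$$

The Cauchy–Schwarz inequality gives

$$\int p\,\big(s|\nabla\varphi|+|\nabla u\cdot\nabla\varphi|\big)\le3(ZD)^{1/2}. \tag{3.10}$$

2. As in the proof of Cheeger's inequality, we apply the $L^1$ estimate to a signed square. The function $\chi=\int_0^\varphi\min(|t|,1)\,dt$ has median zero, $|\chi|\ge p^2/2$ and $\nabla\chi=p\nabla\varphi$. A median minimizes $\int|\chi-c|$. Thus Lemma 3.3 and (3.10) yield

$$\int p^2\le C(ZD)^{1/2}. \tag{3.11}$$

3. Test $-\operatorname{div}\sigma^*=f$ with $u_tp^2$, where $u_t$ is the truncation from Section 3.1. This is allowed because $\sigma^*$ is locally bounded. We get

$$\int p^2\sigma^*\cdot\nabla u_t=\int fu_tp^2-\int u_t(1+\lambda)\,\nabla u\cdot\nabla(p^2).$$

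By Lemma 3.2, $|u_t|(1+\lambda)\le C$. Letting $t\to0$, and using (3.10) and (3.11), we find

$$Y\le C(ZD)^{1/2}. \tag{3.12}$$

4. It remains to control the weight $\mu$ in $Z$, for which there is no pointwise bound. The field $p^2\tau$ is the curl of $\int_0^\varphi\min(t^2,1)\,dt$. It is therefore divergence free, and $\int p^2\tau\cdot\nabla u=0$. In other words,

$$\int p^2\sigma\cdot\nabla u=\int p^2\sigma^*\cdot\nabla u.$$

Since $\mu\le H(\sigma)+1\le G+\sigma\cdot\nabla u+1$ and $p\le1$, it follows that $Z\le D+Y$. Combining this with (3.12), we obtain

$$\int p^2\le Y\le CD,\qquad Z\le CD.$$

5. The function $\varphi_1=\operatorname{sign}(\varphi)(|\varphi|-1)^+$ has median zero. We have $|\nabla\varphi|\le\mu+|\sigma^*|$ and $|\sigma^*|\le1+\sigma^*\cdot\nabla u$. The Sobolev–Poincaré inequality in the plane gives

$$\|\varphi_1\|_{L^2}\le C\int_{\{|\varphi|>1\}}|\nabla\varphi|\le C(Z+Y)\le CD.$$

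Since $|\varphi|=p+|\varphi_1|$, this proves (3.9). □

*Remark 3.1.* The $L^2$ norm in (3.9) cannot be replaced by the $H^\alpha$ norm for any $\alpha>0$. Take the unit disc and $f=4$, so that $\sigma^*=-2x$. In polar coordinates, let $\varphi=k^{-1}\eta(r)\sin k\vartheta$, where $\eta\ne0$ is smooth, supported in $(\frac34,1)$, and $|\eta|\le\frac1{20}$. On the support of $\eta$, the radial component of $\sigma^*+\operatorname{curl}\varphi$ stays below $-1$, and the angular component is $O(1/k)$. Hence $D=O(k^{-2})$, whereas $\|\varphi\|_{H^\alpha}^2$ is of order $k^{2\alpha-2}$. In particular, the energy has no quadratic growth in $H^1$.

We now assume that the subdomains overlap, in the usual sense that there are Lipschitz functions $\theta_i$ on $\bar\Omega$ with

$$\theta_i\ge0,\qquad\sum_i\theta_i=1,\qquad\theta_i=0\ \text{ in }\Omega\setminus\Omega_i,\qquad\sum_i|\nabla\theta_i|^2\le\Theta^2. \tag{3.13}$$

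For bounded $N$, the constant $\Theta$ is of the order of the reciprocal width of the overlap.

**Theorem 3.2.** *Let $\Omega\subset\mathbf R^2$ be a bounded, simply connected Lipschitz domain, let $\|f\|_{L^\infty}\le M$, and assume (3.13). For every $\sigma_0\in S$, the iterates of Algorithm 2.1 satisfy*

$$\tfrac12\|P\sigma_n-\nabla u\|_{L^2}^2\le D(\sigma_n)\le q^nD(\sigma_0),\qquad q=1-\frac{\rho}{32\big(1+C_1\Theta^2(1+D(\sigma_0))\big)}.$$

*Proof.* The first inequality is (3.3). For the second, take $\bar\sigma=\sigma^*$, which minimizes $E$ by Lemma 3.2. Let $\sigma\in S$ with $E(\sigma)\le E(\sigma_0)$, and let $\tau=\sigma-\sigma^*=\operatorname{curl}\varphi$ as in Theorem 3.1. The fields

$$\tau_i=\operatorname{curl}(\theta_i\varphi)=\theta_i\tau+\varphi\operatorname{curl}\theta_i$$

form a splitting with remainder $\Theta^2\|\varphi\|_{L^2}^2$. By Theorem 3.1, (H) holds with $C_0=C_1\Theta^2(1+D(\sigma_0))$. Theorem 2.1 applies with $D(\bar\sigma)=0$. □

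*Remark 3.2.* A starting field is obtained by integrating the load. Extend $f$ by zero and put $\sigma_0=(-\int_{-\infty}^{x_1}f(t,x_2)\,dt,\,0)$. Then $D(\sigma_0)\le C$, and $O(\rho^{-1}(1+\Theta^2))$ iterations halve the error bound. This has the same form as the one-level estimate for Poisson's equation.

The approximate stress $P\sigma_n$ satisfies the yield condition exactly. If $u$ itself is wanted, let $u_n\in H_0^1(\Omega)$ solve $\Delta u_n=\operatorname{div}P\sigma_n$. Then $\|\nabla(u-u_n)\|_{L^2}^2\le2D(\sigma_n)$, although $u_n$ need not lie in $K$. By (3.9), the stream functions converge geometrically in $L^2$ as well, up to constants.

## 4. AN APPLICATION TO FINITE ELEMENTS

Let $\Omega$ be a simply connected Lipschitz polygon, not necessarily convex. Take a shape-regular triangulation such that each $\bar\Omega_i$ is a union of triangles. Let $V_h$ be the space of continuous piecewise linear functions, with no boundary condition. For a fixed $\sigma_0\in S$, put

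$$S_h=\sigma_0+\operatorname{curl}V_h,\qquad W_{h,i}=\{\operatorname{curl}\varphi:\ \varphi\in V_h,\ \varphi=0\text{ in }\Omega\setminus\Omega_i\}.$$

The local problems of Algorithm 2.1 are now unconstrained and finite-dimensional, and their functionals have Lipschitz gradients. Integrals are assumed to be evaluated exactly.

Let $\sigma_h$ be a minimizer of $E$ on $S_h$. We keep the definition (3.2) of $D$, so that $D(\sigma_h)$ is the discretization error in energy. It tends to zero with the mesh size, because $E$ is Lipschitz continuous on $L^1$ and finite element functions approximate every element of $W^{1,1}(\Omega)$.

**Theorem 4.1.** *Assume $\|f\|_{L^\infty}\le M$ and (3.13). The iterates of Algorithm 2.1 in $S_h$ satisfy*

$$\tfrac12\|P\sigma_n-\nabla u\|^2_{L^2}\le D(\sigma_n)\le\max\{q^nD(\sigma_0),\,2D(\sigma_h)\},$$

*where*

$$q=1-\frac{\rho}{32\big(1+C_3\Theta^2(1+D(\sigma_0))\big)}.$$

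*The constant $C_3$ depends only on $\Omega$, $M$ and the shape regularity of the mesh.*

*Proof.* In this proof $C$ may also depend on the shape regularity. Let $\sigma\in S_h$ with $E(\sigma)\le E(\sigma_0)$. Apply Theorem 3.1 to $\sigma$ and to $\sigma_h$, and subtract the two stream functions. Since $D(\sigma_h)\le D(\sigma)\le D(\sigma_0)$, we obtain $\varphi\in V_h$ with

$$\tau:=\sigma-\sigma_h=\operatorname{curl}\varphi,\qquad\|\varphi\|_{L^2}^2\le4C_1\big(1+D(\sigma_0)\big)D(\sigma). \tag{4.1}$$

Let $I_h$ be the nodal interpolation operator. The fields $\tau_i=\operatorname{curl}I_h(\theta_i\varphi)$ belong to $W_{h,i}$ and add up to $\tau$. On a triangle $T$, let $\theta_{i,T}$ be the value of $\theta_i$ at the barycenter. Then

$$\tau_i=\theta_{i,T}\,\tau+r_i,\qquad r_i=\operatorname{curl}I_h\big((\theta_i-\theta_{i,T})\varphi\big)\quad\text{on }T.$$

At each vertex $z$ of $T$ we have $\sum_i(\theta_i(z)-\theta_{i,T})^2\le\Theta^2(\operatorname{diam}T)^2$. Hence

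$$\sum_i\int_T|r_i|^2\le C\Theta^2|T|\max_T\varphi^2\le C\Theta^2\int_T\varphi^2.$$

Thus $\tau$ has a splitting, with piecewise constant weights, whose remainder is $C\Theta^2\|\varphi\|_{L^2}^2$. By (4.1), (H) holds for $S_h$ and $\bar\sigma=\sigma_h$. Theorem 2.1 and (3.3) complete the proof. □

The proof needs no regularity of the discrete solution, and no uniqueness. It makes no claim of a mesh-independent rate below the level $2D(\sigma_h)$.

## 5. A COMPARISON WITH THE STANDARD METHOD

We return to (3.1) and apply the method of [4] directly. Let $V_i$ consist of the functions in $H_0^1(\Omega)$ which vanish outside $\Omega_i$. For $w\in K$, let $Q_iw$ minimize $F$ over $K\cap(w+V_i)$.

**Algorithm 5.1.** *Fix $0<\rho\le1/N$ and $u_0\in K$, and set $u_{n+1}=u_n+\rho\sum_i(Q_iu_n-u_n)$.*

If $I(x)=\{i:x\in\Omega_i\}$, then

$$u_{n+1}(x)=\big(1-\rho|I(x)|\big)u_n(x)+\rho\sum_{i\in I(x)}Q_iu_n(x). \tag{5.1}$$

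The same formula holds almost everywhere for the gradients, so $u_{n+1}\in K$. We argue by comparison, in the manner of Lions [16].

**Lemma 5.1.** *Let $w,w',z\in K$.*

(a) *If $w\le w'$, then $Q_iw\le Q_iw'$.*

(b) *If $-\Delta z\le f$ in $\Omega$ and $z\le w$ outside $\Omega_i$, then $z\le Q_iw$.*

*Proof.* The set $K$ is closed under maxima and minima. For (a), put $\zeta=(Q_iw-Q_iw')^+\in V_i$. Testing the two local inequalities with $Q_iw-\zeta$ and $Q_iw'+\zeta$ gives $a(\zeta,\zeta)\le0$. For (b), put $\zeta=(z-Q_iw)^+\in V_i$. Then $a(Q_iw,\zeta)\ge\int f\zeta\ge a(z,\zeta)$, and again $\zeta=0$. □

For a constant load the method converges, under the same restriction on the initial guess as in [4].

**Theorem 5.1.** *Let $f$ be a positive constant, and assume (3.13) with $\theta_i\in C^2(\bar\Omega)$. There is a constant $c\in(0,1)$, depending only on $\Omega$, $f$ and the $C^2$ norms of the $\theta_i$, such that $0\le u_0\le u$ implies*

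$$\big(1-(1-c\rho)^n\big)\,u\le u_n\le u.$$

*Proof.* Testing (3.1) with $u^+$ shows that $u\ge0$. Lemma 3.1 with $M=f$ then gives $-\Delta u\le f$ in $\Omega$. Consequently,

$$-\Delta(\theta_iu)\le f+2|\nabla\theta_i|+u|\Delta\theta_i|.$$

Choose $c$ so small that $c|\nabla(\theta_iu)|\le1$ and $-c\Delta(\theta_iu)\le f$ for all $i$.

Suppose that $(1-\epsilon)u\le u_n\le u$ with $0<\epsilon\le1$. Since $Q_iu=u$, Lemma 5.1(a) and (5.1) give $u_{n+1}\le u$. The function $z=(1-\epsilon)u+\epsilon c\theta_iu$ satisfies the assumptions of Lemma 5.1(b) with $w=u_n$. Hence $Q_iu_n\ge z$, and (5.1) gives $u_{n+1}\ge(1-(1-c\rho)\epsilon)u$. The result follows by induction, starting from $\epsilon=1$. □

For other loads the method can fail, and a coarse space does not remove the difficulty.

**Theorem 5.2.** *Let $\Omega$ be the unit disc, and let every $\Omega_i$ have diameter less than $1/10$.*

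(a) *There is a smooth positive load for which the iterates of Algorithm 5.1, started from $u_0=0$, stay at a positive $L^2$ distance from $u$.*

(b) *For every finite-dimensional space $V_0\subset H_0^1(\Omega)$, there are a smooth positive load and a function $w\in K$, $w\ne u$, which minimizes $F$ over $K\cap(w+V_i)$ for all $i=0,1,\dots,J$.*

*Proof.* Choose a smooth function $\eta:[0,1]\to[0,1]$ such that $\eta(r)=r$ near zero, $\eta=1$ on $[\frac14,\frac12]$, $\eta(1)<1$, and $(r\eta)'>0$ for $r>0$. Put $w(x)=\int_{|x|}^1\eta$. Then $w\in K$, $w\ge0$, and $-\Delta w>0$ on $\bar\Omega$. Take

$$f=-\Delta w+g,\qquad g\in C_c^\infty(A),\qquad A=\{\tfrac7{20}<|x|<\tfrac25\}.$$

We claim that $Q_iw=w$ for all $i\ge1$. If $\Omega_i$ does not meet $A$, then $a(w,\zeta)=\int f\zeta$ for all $\zeta\in V_i$, and the claim is clear.

Otherwise $\bar\Omega_i$ lies in $\{\frac14<|x|<\frac12\}$, where $\partial_rw=-1$. If $\zeta\in V_i$ and $w+\zeta\in K$, then $\partial_r\zeta\ge0$ in this annulus. Since $\zeta$ vanishes on both of its boundary circles, $\zeta=0$. Thus the only admissible correction is zero, and the claim follows.

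On the other hand, by (3.1), $w=u$ if and only if

$$\int g(v-w)\le0\qquad\forall v\in K. \tag{5.2}$$

For (a), take $g\ge0$, $g\ne0$. Since $\delta>w$ on $A$, (5.2) fails for $v=\delta$, and so $w\ne u$. Lemma 5.1(b), applied to the whole domain, gives $w\le u$. Lemma 5.1(a) and (5.1) give $u_n\le w$ for all $n$. Hence $\|u-u_n\|_{L^2}\ge\|u-w\|_{L^2}>0$.

For (b), take $g\ne0$ orthogonal to $V_0$ in $L^2$, and so small that $-\Delta w\pm g>0$. For either sign, $w$ also minimizes $F$ over $w+V_0$. If (5.2) held for both $g$ and $-g$, then $\int gv$ would be constant on $K$, which forces $g=0$. One of the two signs therefore gives $w\ne u$. □

In this example a plastic subdomain is rigid under Dirichlet conditions, so it cannot respond to the part $g$ of the load. Algorithm 2.1 keeps the flux in equilibrium with the whole load at every step, and by Theorem 3.2 it converges geometrically for the same data.
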